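# A Short Proof of the Barrier-Independent Eigenvalue Bound for Preconditioned Interior-Point Gauss-Newton Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartland, Petra, Petra and Wang bounded every eigenvalue of a block Gauss-Seidel preconditioned interior-point (IP) Gauss-Newton matrix by a quantity that does not involve the log-barrier Hessian. We give a short, self-contained proof of their bound. One substitution locates the spectrum, and a sign test for quadratic forms shows that the barrier can only lower it. The same substitution simplifies the convergence analysis of GMRES, for which those authors perturbed the system to make it diagonalizable. It yields a barrier-independent residual bound for the unperturbed system, a case they left open.

## 1 Introduction

Optimization problems governed by partial differential equations (PDEs) often carry pointwise bounds on an unknown parameter field. Interior-point methods enforce such bounds with a logarithmic barrier, whose Hessian typically becomes very ill-conditioned near a solution. A useful preconditioner must be insensitive both to this effect and to mesh refinement.

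Hartland et al. [1] analyze a block Gauss-Seidel preconditioner with this aim. Their main theorem [1, Proposition 1] bounds the preconditioned spectrum in terms of the data-misfit and regularization Hessians alone. In this work we reprove that theorem from first principles. Section 2 describes the linear system and Section 3 contains the whole proof. The appendices treat GMRES and are not needed for the theorem.

**Related work.** The proof in [1] rests on two auxiliary results. The first reduces the spectrum to that of a smaller matrix, and comes from the theory of null-space preconditioners of Pestana and Rees [2, Theorem 2.5]. The second [1, Proposition 2] compares two generalized eigenvalue problems. It intersects a span of eigenvectors of one with a weighted orthogonal complement of eigenvectors of the other, and then uses a variational formula.

Another route is available from general results. One can permute the system into $2\times2$ block form, apply the formulas for block triangular preconditioners in Southworth, Sivas and Rhebergen [3, Section 2], invert the state-adjoint block to identify the Schur complement, and finish with the Courant-Fischer theorem.

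Our ingredients are classical. The spectral reduction is that of [2], and the zero block columns that explain it appear in general form in [3, Section 2.1]. The sign test is the dimension count behind Sylvester's law of inertia. A count of this kind also underlies the Courant-Fischer theorem [4, Chapter 4] and the comparison in [1]. Bradley and Greif [5], among others, count eigenvalues of preconditioned saddle-point matrices by inertia.

**Contributions.** This article provides: (1) a proof of the full eigenvalue bound that uses no null-space factorization, Schur complement formula, variational formula or comparison of eigenbases; (2) a GMRES bound that needs neither a perturbation nor an assumption on the conditioning of eigenvectors; (3) mesh-independent constants in that bound for the example problem of [1], provided the state iterates have bounded gradients.

## 2 Preliminaries

This section fixes notation and recalls the linear system studied in [1].

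**Notation.** All matrices are real. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $X\succ0$ means that $X$ is positive definite. If a matrix $X$ has real spectrum, then $\lambda_j(X)$ is its $j$-th largest eigenvalue, counted with algebraic multiplicity. The Euclidean norm and its operator norm are written $\|\cdot\|_2$.

### 2.1 Optimization problem formulation

After discretization, the task is to find a state $u\in\mathbb R^{n_u}$ and a parameter $\rho\in\mathbb R^{n_\rho}$ that solve

$$
\min_{u,\rho}\ f_{\rm misfit}(u)+f_{\rm reg}(\rho)
\quad\text{such that}\quad c(u,\rho)=0,\quad \rho\ge\rho_\ell .
$$

Let $H$ and $R$ be the Hessians of $f_{\rm misfit}$ and $f_{\rm reg}$. Let $J_u\in\mathbb R^{n_u\times n_u}$ and $J_\rho\in\mathbb R^{n_u\times n_\rho}$ be the Jacobians of the discretized PDE $c$. As in [1], $J_u$ is invertible throughout. Nothing is assumed about the ranks of $H$ and $J_\rho$.

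### 2.2 The IP-Gauss-Newton linear system

Each optimization step solves a system $Ax=b$ for the state, parameter and adjoint updates. The matrix and its block Gauss-Seidel preconditioner are

$$
A=\begin{bmatrix}H&0&J_u^\top\\0&W&J_\rho^\top\\J_u&J_\rho&0\end{bmatrix},
\qquad
\tilde A=\begin{bmatrix}H&0&J_u^\top\\0&W&J_\rho^\top\\J_u&0&0\end{bmatrix}.
\tag{1}
$$

Here $W$ is the sum of $R$ and the log-barrier Hessian, so $W\succeq R$. We set

$$
S=J_u^{-1}J_\rho,\qquad G=S^\top HS .
$$

The matrix $G$ is the reduced data-misfit Gauss-Newton Hessian. In [1], the matrices $H,R,W,G$ are denoted $H_{u,u},H_{\rho,\rho},W^\mu_{\rho,\rho},\hat H_d$.

## 3 The spectrum of the block Gauss-Seidel preconditioned matrix

The bound is of interest for problems with the following feature, although its proof does not use it.

**Property (P).** The eigenvalues $\lambda_j(R^{-1}G)$ tend to zero as $j$ grows, uniformly over the discretizations.

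**Proposition 1** (Hartland et al. [1]). *Let $H\succeq0$ and $W\succeq R\succ0$. Then $\tilde A$ is invertible, the eigenvalues of $\tilde A^{-1}A$ are real, and*

$$
1\le\lambda_j(\tilde A^{-1}A)\le
\begin{cases}
1+\lambda_j(R^{-1}G),&1\le j\le n_\rho,\\
1,&n_\rho<j\le n_\rho+2n_u.
\end{cases}
\tag{2}
$$

*Proof.* Block rows 3, 1 and 2 of a system with matrix $\tilde A$ determine, in turn, its state, adjoint and parameter components. Hence $\tilde A$ is invertible. The only nonzero block of $A-\tilde A$ is $J_\rho$, in position $(3,2)$, so this substitution gives

$$
E:=\tilde A^{-1}A-I=\tilde A^{-1}(A-\tilde A)=
\begin{bmatrix}0&S&0\\0&W^{-1}G&0\\0&-J_u^{-\top}HS&0\end{bmatrix}.
\tag{3}
$$

Expanding $\det(tI-E)$ along the first and third block columns shows that the eigenvalues of $E$ are those of $W^{-1}G$ together with $2n_u$ zeros.

For any $X\succ0$, the matrix $X^{-1}G$ is similar to $X^{-1/2}GX^{-1/2}\succeq0$, so its eigenvalues are real and nonnegative. If $c_i$ are the coordinates of $X^{1/2}v$ in an orthonormal eigenbasis of the latter matrix, then

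$$
v^\top(G-tX)v=\sum_i\big(\lambda_i(X^{-1}G)-t\big)\,c_i^2 .
$$

This gives the sign test

$$
\lambda_j(X^{-1}G)>t
\iff
G-tX\text{ is positive definite on some }j\text{-dimensional subspace.}
\tag{4}
$$

For the forward implication, take the subspace where $c_i=0$ for all $i>j$. For the converse, the subspace contains some $v\ne0$ with $c_1=\dots=c_{j-1}=0$, so a coefficient with index $i\ge j$ must be positive.

Now take $t=\lambda_j(R^{-1}G)\ge0$. The test fails for $X=R$. Since $G-tW\preceq G-tR$, it also fails for $X=W$. Thus $0\le\lambda_j(W^{-1}G)\le\lambda_j(R^{-1}G)$, which proves (2). ∎

**Remark 1.** The hypothesis $R\succ0$ is stated in [1] within the proof. Invertibility of $R$ would not suffice: with scalar blocks $H=W=J_u=J_\rho=1$ and $R=-1$, the upper bound reads $2\le0$. The argument does, however, cover singular regularization. If only $W\succ0$ and $W\succeq R$, then for $t\ge0$ the number of eigenvalues of $\tilde A^{-1}A$ above $1+t$ is at most the number of positive eigenvalues of $G-tR$.

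**Remark 2.** For $H=J_u=J_\rho=I$, Equation (2) says that $W\succeq R\succ0$ implies $\lambda_j(W^{-1})\le\lambda_j(R^{-1})$. After inversion and a shift, this is Weyl's monotonicity theorem for symmetric matrices. Every proof of Proposition 1 therefore proves or quotes a result at least that strong. Here that work is done by (4).

## 4 Conclusion

The eigenvalue bound of [1] has two elementary causes. The preconditioner differs from the system matrix in a single block column, and the barrier lowers the quadratic form $G-tW$ for every $t\ge0$. Under Property (P), the spectrum therefore clusters at one uniformly in the mesh and the barrier.

## Appendix

We record two further uses of the proof. Proposition 2 derives a GMRES bound from (3). Proposition 3 estimates its constants for the example problem of [1], and uses (4) to verify Property (P) there.

### A Convergence rate of unperturbed GMRES solves

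Consider unrestarted, left-preconditioned GMRES [6] in exact arithmetic, with exact block solves. By the definition of the method, the preconditioned residuals $s^{(k)}=\tilde A^{-1}(b-Ax^{(k)})$ satisfy

$$
\|s^{(k)}\|_2=\min\big\{\|p(E)s^{(0)}\|_2:\ \deg p\le k,\ p(-1)=1\big\}.
\tag{5}
$$

Write $\beta_j=\lambda_j(W^{-1}G)$ and $\xi_j=\lambda_j(R^{-1}G)$, with both equal to zero for $j>n_\rho$.

The polynomial $q$ below is the one used in [1], after a shift of variable. Adding one root at the unit eigenvalue of $\tilde A^{-1}A$ is a known device for block triangular preconditioners; see [3, Section 2.2.4] and Huang and Wang [7, Lemma A.1]. It leaves the factor $\|q(W^{-1}G)\|_2$, whose usual estimate involves the condition number of $W$. We add a double root, after which $W$ enters the estimate only through $\|W^{-1}\|_2$.

**Proposition 2.** *Under the hypotheses of Proposition 1, for every $k\ge0$,*

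$$
\|s^{(k+2)}\|_2\le C\,\delta_k\,\|s^{(0)}\|_2,
\qquad
\delta_k=\prod_{j=1}^k\frac{\xi_j}{1+\xi_j},
$$

*where*

$$
C=\theta\big(\theta+\|S\|_2+\|J_u^{-\top}HS\|_2\big),
\qquad
\theta=\|R^{-1}\|_2\|G\|_2 .
$$

*Neither $C$ nor $\delta_k$ depends on $W$.*

*Proof.* Let

$$
q(t)=\prod_{j=1}^k\frac{\beta_j-t}{1+\beta_j},
$$

so that $q(-1)=1$. This polynomial vanishes at $\beta_1,\dots,\beta_k$. At any other eigenvalue of $E$, its $j$-th factor lies between $0$ and $\beta_j/(1+\beta_j)$, which is at most $\xi_j/(1+\xi_j)$ by Proposition 1. Hence $|q|\le\delta_k$ on the spectrum of $E$. In particular, the symmetric matrix $\Gamma=W^{-1/2}GW^{-1/2}$ satisfies $\|q(\Gamma)\|_2\le\delta_k$.

Let $Z$ be the middle block column in (3), let $P=[\,0\ \ I\ \ 0\,]$, and let $K=W^{-1}G$. Then $E=ZP$ and $PZ=K$, so $EZ=ZK$. Since $K=W^{-1/2}\Gamma W^{1/2}$,

$$
q(E)E^2=Z\,q(K)K\,P=Z\,W^{-1/2}q(\Gamma)W^{-1/2}\,G\,P .
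$$

From $W\succeq R$ we have $\|W^{-1}\|_2\le\|R^{-1}\|_2$. Therefore $\|q(E)E^2\|_2\le\|Z\|_2\,\theta\,\delta_k$, and (3) gives $\|Z\|_2\le\theta+\|S\|_2+\|J_u^{-\top}HS\|_2$. Taking $p(t)=t^2q(t)$ in (5) completes the proof. ∎

**Remark 3.** The perturbed estimate [1, Proposition 5] also follows. There $H$ is made positive definite by a perturbation, and the construction of the eigenvector matrix requires $J_\rho$ to have full column rank. Thus $\Gamma=Q\Lambda Q^\top$ with $Q$ orthogonal and $\Lambda$ diagonal and invertible.

Form $Y$ from the state and adjoint unit vectors and the columns of $ZW^{-1/2}Q\Lambda^{-1}$. These are eigenvectors of $E$, by (3) and $EZ=ZK$. They are independent because the parameter block of the last group is $W^{-1/2}Q$. Up to permutation, $Y$ is the matrix used in [1]. Taking $p=q$ in (5) gives

$$
\|s^{(k+1)}\|_2\le\|s^{(k)}\|_2\le\|Y\|_2\|Y^{-1}\|_2\,\delta_k\|s^{(0)}\|_2 .
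$$

### B Constants for the nonlinear elliptic example problem

The example in [1, Section 5.1] is governed by $-\nabla\cdot(\rho\nabla u)+u+u^3/3=g$ on $\Omega=(0,1)^2$, with homogeneous Neumann conditions. The state is observed on the left half $\Omega_{\rm left}$. At an iterate $(u_h,\rho_h)$, the matrices $J_u,J_\rho,H,R$ represent, respectively, the forms

$$
a(w,\phi)=\int_\Omega\big(\rho_h\nabla w\cdot\nabla\phi+(1+u_h^2)w\phi\big),
\qquad
\int_\Omega v\,\nabla u_h\cdot\nabla\phi,
$$

$$
\int_{\Omega_{\rm left}}w\phi,
\qquad
\int_\Omega\big(\gamma_1v\psi+\gamma_2\nabla v\cdot\nabla\psi\big),
$$

on finite element subspaces of $H^1(\Omega)$, where $\gamma_1,\gamma_2>0$.

**Proposition 3.** *Suppose that $\rho_h\ge1$, that $|\nabla u_h|\le L$ for some $L>0$, and that the eigenvalues of the state and parameter mass matrices lie in $[m,\sigma m]$ for some $m>0$. Then, for every integer $N\ge1$,*

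$$
C\le C_*:=\frac{L^2\sigma}{\gamma_1}\Big(\frac{L^2\sigma}{\gamma_1}+2L\sqrt\sigma\Big),
\qquad
\xi_{N^2+1}\le\frac{L^2}{\gamma_2\pi^2N^2}.
$$

*Proof.* Identify finite element functions with their coefficient vectors. Given $v$, set $w=Sv$ and $z=J_u^{-\top}Hw$. Then

$$
\|w\|_{H^1}^2\le a(w,w)\le L\|v\|_{L^2}\|w\|_{H^1},
\qquad
\|z\|_{L^2}^2\le a(z,z)\le\|w\|_{L^2}\|z\|_{L^2}.
$$

Hence $\|z\|_{L^2}\le\|w\|_{L^2}\le L\|v\|_{L^2}$ and $v^\top Gv\le L^2\|v\|_{L^2}^2$. The mass matrix bounds now give

$$
\|S\|_2,\ \|J_u^{-\top}HS\|_2\le L\sqrt\sigma,
\qquad
\|G\|_2\le L^2\sigma m,
\qquad
\|R^{-1}\|_2\le(\gamma_1m)^{-1},
$$

and so $C\le C_*$.

For the second bound we may assume $N^2<n_\rho$. Divide $\Omega$ into $N^2$ squares of side $1/N$. Every subspace of dimension $N^2+1$ contains some $v\ne0$ with zero mean on each square. The first nonzero Neumann eigenvalue of the Laplacian on such a square is $\pi^2N^2$, so $\|v\|_{L^2}^2\le(\pi N)^{-2}\|\nabla v\|_{L^2}^2$. With $t=L^2/(\gamma_2\pi^2N^2)$, this gives $v^\top(G-tR)v\le0$. By (4), $\xi_{N^2+1}\le t$. ∎

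**Remark 4.** Take $N=\lceil L/(\pi\sqrt{\gamma_2})\rceil$. Every factor of $\delta_k$ after the first $N^2$ is then at most $1/2$. GMRES therefore reaches a relative tolerance $\tau\in(0,C_*)$ within

$$
N^2+2+\lceil\log_2(C_*/\tau)\rceil
$$

iterations. For fixed-degree Lagrange elements on shape-regular, quasi-uniform meshes, $\sigma$ is bounded, so this count depends on neither the mesh size nor the barrier. A uniform value of $L$ is an assumption on the outer iteration that we do not prove. The count is also much larger than those observed in [1].
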